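# Cache Placement with Latency Bounds: A Threshold at Stretch Five under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of opening the fewest identical caches, holding unit-size pages, so that every user in a metric network finds its page within that page's latency bound. Meyerson, Munagala and Plotkin obtained 4 times the optimum cost with the bounds stretched by 9. Stretch 5 is easy to obtain at twice the optimum cost, and we show that this is the limit. Under the randomized Exponential Time Hypothesis, no polynomial-time algorithm with stretch below 5 has cost ratio o(log log n), and ratio g needs time n^{Ω((log log n)/g)}. We match this at stretch 3: for every g above an absolute constant, ratio g is attainable in expected time n^{O(1+(log log n)/g)}. We also show, unconditionally, that the natural linear program has gap Ω(log log n) against all placements of stretch below 5.

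## 1 Introduction

A provider who promises a response time for each web page must decide how many caches to buy, where to put them, and what to store in each. Meyerson, Munagala and Plotkin [14] pose this question as the Cache-Placement version of their Maximum-Latency problem. We call it Minimum-Caches. Their rounding scheme opens at most 4 times the optimum number of caches and stretches the latency bounds by 9. It loses a factor of 3 in choosing the locations, and another 3 in assigning the pages.

With only one page, stretch 3 suffices. In this paper, we ask how much of the second loss is necessary. Throughout, caches are identical, pages have unit size, and n counts the users and the allowed cache locations. Costs are compared with the optimum at stretch 1.

First, we show that part of the second loss cannot be removed. Standard clustering gives stretch 5 at twice the optimum cost. We construct instances on which every placement of stretch below 5 costs Ω(log log n) times the value of the natural linear program.

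Second, we extend this bound to all algorithms, assuming the randomized Exponential Time Hypothesis (ETH). Below stretch 5, cost ratio g needs time n^{Ω((log log n)/g)}.

Third, we show that this tradeoff is the right one. A randomized algorithm matches it at stretch 3, up to the constant in the exponent, for all g above a (large) absolute constant. Under randomized ETH, a large constant ratio at any stretch in [3,5) therefore takes time n^{Θ(log log n)}. The best ratios in randomized polynomial time, under the same hypothesis, are as follows.

| Stretch | Best cost ratio |
|---|---|
| at least 1, below 3 | Θ(log n) |
| at least 3, below 5 | Θ(log log n) |
| at least 5 | at most 2 |

The first and last rows follow from standard arguments. Our contribution is the middle row and the tradeoff behind it.

### 1.1 Previous Work

The later work on [14] that we know of mainly concerns average latency. Guha and Munagala [7] reduce the capacity blowup for Page-Placement to a constant. Baev, Rajaraman and Swamy [1] give a 10-approximation when there is no user bound. Shmoys, Swamy and Levi [17] give a constant approximation for facility location with ordered service installation costs, a close relative of Cache-Placement. We know of no earlier lower bound for Minimum-Caches beyond the one inherited from set cover [3], which stops at stretch 3. The clustering that gives stretch 5 is that of Hochbaum and Shmoys [9] and Plesník [15].

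Our reduction combines two set systems, neither of which we claim as new. One is that of Lund and Yannakakis [13]. The other is a Subset-Sum version of the hashing idea that Guruswami and Ren [8] use for parameterized set cover; Lin and Zheng [11] obtain closely related hardness results. The use of sparse random structures to avoid short cycles goes back to Erdős [4]. What is new is a way of composing the two systems so that their hardness survives stretch 3.

Our algorithm rounds inside the ellipsoid method, as in Carr, Fleischer, Leung and Phillips [2].

### 1.2 Organization of the Paper

Section 2 defines the problem and settles the two easy ranges of stretch. Section 3 contains the lower bounds, and Section 4 the matching algorithm. Extensions and open problems follow. Three proofs are deferred to the appendices.

## 2 The Minimum-Caches Problem

We are given users U and locations C in a metric d, with n = |U| + |C| ≥ 3. User u requests page p_u, and page p has latency bound L_p. A cache holds B pages, and a location may receive several caches. We write F_u for the set of locations within L_{p_u} of u, and assume it is nonempty. Running times omit factors polynomial in the length of the input numbers.

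A *placement* is a set of *copies* (p,c). A location holding j > 0 copies is a *site*, and needs ⌈j/B⌉ caches. The *cost* is the total number of caches, so

max(#sites, #copies/B) ≤ cost ≤ #sites + #copies/B.  (1)

A placement has *stretch* α if every user u has a copy of p_u within αL_{p_u}. We let OPT be the least cost at stretch 1. The linear program of [14], specialized to this problem, is:

Minimize Σ_c O_c subject to

- Σ_{c∈F_u} I_c(p_u) ≥ 1 for all u,
- 0 ≤ I_c(p) ≤ O_c for all p and c,
- Σ_p I_c(p) ≤ B·O_c for all c.

We call this the *natural LP*.

Below stretch 3, a single page with user-to-location distances 1 and 3 encodes set cover. The problem is then NP-hard to approximate within Ω(log n) [3]. The sampling step of Section 4.1, run at rate 2 ln n, gives ratio O(log n) at stretch 1 with constant probability. The other easy range is the following.

**Theorem 1.** *We can find a placement of stretch 5 and cost at most 2·OPT in polynomial time.*

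*Proof.* For each page, take a maximal set of its users with disjoint sets F_u, and call them representatives. The representatives use distinct copies in an optimal placement, so there are at most B·OPT of them.

Scan all representatives in nondecreasing order of latency bound. Keep v if F_v is disjoint from the sets of those already kept, and choose one site in F_v. Each kept set contains an optimal site, so we choose at most OPT sites.

A representative v of page p shares a location with a kept representative whose bound is at most L_p. Hence v is within 3L_p of a chosen site, and we place a copy of p there. Every user of p is within 2L_p of a representative of p. The cost follows from (1). ∎

## 3 The Lower Bound

We will give every page its own set cover instance, laid out on its own block of locations. A site inside the block may be within distance 3 of all the page's users. A site outside the block will only be able to stand in for one set. A second set system will force many blocks to contain no site.

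### 3.1 Construction

Fix positive integers γ and k, and put

ρ = 2^{−8γ}/4,  h = 8γ/ρ.

We start with an *outer* set system X and an *inner* set system Y.

- X is *resistant* if every family of at most 2γk of its sets leaves at least a ρ fraction of its elements uncovered.
- Y is *resistant* if no family of at most h of its sets covers it.

A *slot* is a pair (s,a), where s is a set of X and a is a set of Y. Let D be the number of slots, and put

B = 32D/ρ,  N = 10(kBD)³,  P = kNB.

The locations are the triples (s,a,i) with 1 ≤ i ≤ N. There are P pages, each with latency bound 1. Page p draws an element e_p of X, and an index i_p(s,a) ∈ {1,…,N} for every slot. All draws are uniform and independent. The *block* of p is

V_p = {(s, a, i_p(s,a)) : (s,a) is a slot and e_p ∈ s}.

For each element z of Y, there is a user (p,z) requesting p. We join it by an edge to every (s,a,i) ∈ V_p with z ∈ a. The metric is the distance in this bipartite graph, capped at 5. A user and a location at distance below 5 are therefore joined by a path of length 1 or 3.

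### 3.2 Analysis

We begin with the case where both systems have small covers.

**Lemma 1.** *If X has a cover by k sets and Y has a cover by t sets, then OPT ≤ 2ktN.*

*Proof.* For each page p, pick a set s in the outer cover that contains e_p. Place p at (s, a, i_p(s,a)) for each a in the inner cover. This serves every user at distance 1. It uses at most ktN sites and tP = ktNB copies, so (1) gives the bound. ∎

Next, we show that no small set of sites meets nearly all the blocks.

**Lemma 2.** *Let X be resistant. With probability at least 0.95, every set S of at most γkN locations is disjoint from at least ρP/4 of the P blocks.*

*Proof.* Fix S and a page p. Let T be the family of outer sets s such that (s, a, i_p(s,a)) ∈ S for some a. Then E|T| ≤ |S|/N ≤ γk, so |T| ≤ 2γk with probability at least 1/2. The element e_p is independent of T, and V_p misses S whenever T does not cover e_p. Thus V_p misses S with probability at least ρ/2.

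The pages are independent. By the Chernoff bound, fewer than ρP/4 blocks miss S with probability at most e^{−ρP/16} ≤ e^{−2ND}. There are at most 2^{ND} choices of S, and ND ≥ 10. ∎

Call two locations *linked* if some block contains both. Call page p *tangled* if some location outside V_p is linked to two different locations of V_p.

**Lemma 3.** *With probability at least 0.95, at most ρP/8 pages are tangled.*

*Proof.* Suppose c ∉ V_p is linked to distinct c′, c″ ∈ V_p through the blocks of p′ and p″. Neither p′ nor p″ equals p. A block has at most one location in each slot, so c, c′ and c″ lie in three different slots.

If p′ = p″, then two pages drew equal indices in two different slots. The expected number of such configurations is at most P²D²/N².

Otherwise we have three pages, and each pair of them drew equal indices in its own slot. The expected number of these configurations is at most P³D³/N³.

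Since PD/N = kBD, we expect at most 2(kBD)³ tangled pages. As ρP/8 = 4kND ≥ 40(kBD)³, Markov's inequality finishes the proof. ∎

Together, these two facts make every placement expensive.

**Lemma 4.** *If X and Y are resistant, then with probability at least 0.9 every placement of stretch below 5 costs more than γkN.*

*Proof.* Assume the conclusions of Lemmas 2 and 3, and suppose such a placement costs at most γkN. By (1), it has at most γkN sites and at most γP copies. At least ρP/8 pages are untangled and have no site in their block. Let p be one of them.

Every copy of p is at a location c ∉ V_p. If this copy serves (p,z), it does so along a path

(p,z), c′, another user, c.

Here c′ = (s,a,i) lies in V_p, is linked to c, and has z ∈ a. Since p is untangled, c determines c′, and hence a. So each copy of p serves only users whose elements lie in a single set of Y. As Y is resistant, p has more than h copies.

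The total number of copies thus exceeds hρP/8 = γP, a contradiction. ∎

Two simple set systems already give an unconditional bound.

**Theorem 2.** *For infinitely many n, there are instances on which every placement of stretch below 5 costs Ω(log log n) times the value of the natural LP.*

*Proof.* Let J(r) be the system whose elements are the r-subsets of {1,…,2r}, and whose j-th set consists of the subsets containing j. Any r sets leave an element uncovered. Take k = 2, X = J(4γ) and Y = J(h). Both are resistant, since X has at most 2^{8γ} elements. By Lemma 4, some outcome of the construction forces cost above 2γN.

Set I_c(p) = 1/(4γh) for c ∈ V_p, and zero elsewhere. Set O_c = 1/(4γh) + Σ_p I_c(p)/B. Each user has 4γh neighbors, so this is feasible. There are 16γhN locations, and each page has total weight 2. The value is therefore 4N + 2P/B = 8N.

The gap exceeds γ/4. Finally, n = 2^{Θ(h)}, so γ = Θ(log log n). ∎

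For the hardness result, we build both systems from one 3-CNF formula with m clauses, for large m. From now on γ = ⌊(log₂ m)/32⌋, so that h ≤ m^{1/4} log₂ m.

**Lemma 5.** *In time 2^{polylog m} we can construct X and k ≤ 2^{polylog m} such that X has a cover by k sets if the formula is satisfiable, and is resistant otherwise.*

**Lemma 6.** *For any integer 1 ≤ t ≤ γ, in time 2^{O(m/t)} we can construct Y such that Y has a cover by t sets if the formula is satisfiable, and is resistant otherwise.*

Both proofs are in Appendix A. We use randomized ETH in the form given by the sparsification lemma [10]: for some η > 0, no bounded-error algorithm decides 3-SAT with m clauses in time O(2^{ηm}).

**Theorem 3.** *Assume randomized ETH. There is an ε > 0 with the following property. Let g(n) be nondecreasing and computable in time poly(n), with 1 ≤ g(n) ≤ ε log log n for large n. Then no algorithm running in time n^{ε(log log n)/g(n)} finds, with probability at least 2/3, a placement of stretch below 5 and cost at most g(n)·OPT. This holds even when all latency bounds are equal.*

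*In particular, no randomized polynomial-time algorithm has stretch below 5 and ratio o(log log n).*

*Proof.* Suppose there is such an algorithm. For each t ≤ γ, Lemmas 5 and 6 and the construction give an instance with at most n_t = 2^{⌈bm/t⌉} points, where b ≥ 1 is an absolute constant. Pad it with isolated locations to exactly n_t points. Building it takes time 2^{O(m/t)}. For large m we have log log n_t ≤ 128γ.

Choose the largest t ≤ γ with

2t·g(n_t) ≤ γ.

If ε ≤ 1/256, then t = 1 qualifies. Also t ≤ γ/2. Maximality and monotonicity give

γ < 2(t+1)·g(n_{t+1}) ≤ 4t·g(n_t).  (2)

Build the instance for this t, and reject if some F_u is empty. Otherwise run the algorithm, and accept if its output has stretch below 5 and cost at most γkN. By Lemma 1, a satisfiable formula is accepted with probability at least 2/3. By Lemma 4, an unsatisfiable one is accepted with probability at most 0.1.

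By (2), the logarithm of the algorithm's running time is at most

(2bm/t) · 128εγ/g(n_t) ≤ 1024·bεm.

Since g(n_t) ≤ 128εγ, inequality (2) also gives t ≥ 1/(512ε). The construction therefore takes time 2^{O(εm)} as well. For small ε, this contradicts the hypothesis.

For the last statement, take an algorithm running in time n^j with j ≥ 1, and use g(n) = max(1, ⌊(ε/j) log log n⌋). ∎

## 4 Matching the Bound at Stretch Three

We now show that the tradeoff in Theorem 3 is optimal, for arbitrary latency bounds. Random sampling will serve most users. The others will either be cheap to cover greedily, or fall into groups whose covers are small enough to find by exhaustive search.

Fix an integer sampling rate λ ≥ 1, and let Δ = ⌈(ln ln n)/λ⌉. Then Δ ≥ 1 and e^{−λΔ} ≤ 1/ln n.

### 4.1 Algorithm

We guess k = OPT. The variable y(c) indicates a site at c, and x_p(c) indicates a copy of p there. For a set S of locations, x_p(S) and y(S) denote sums over S. By (1), an optimal placement satisfies

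x_{p_u}(F_u) ≥ 1,  0 ≤ x_p(c) ≤ y(c) ≤ 1,  y(C) ≤ k,  Σ_p x_p(C) ≤ Bk.  (3)

For a set Q of users of page p, let V(Q) be the union of their sets F_u. A set of locations *covers* Q if it meets each of these sets. Suppose Z ⊆ C contains no cover of Q with fewer than τ locations, where τ is an integer between 1 and 40Δ+1. Then every placement of stretch 1 satisfies the cutting plane

x_p(V(Q) ∩ Z)/τ + x_p(V(Q) ∖ Z) ≥ 1.  (4)

Indeed, either it has a copy of p in V(Q) ∖ Z, or its copies in V(Q) ∩ Z cover Q.

Given a fractional solution of (3), the four steps below produce either a placement or a violated inequality (4). Let Γ_p(c) be the set of locations within 2L_p of c. This relation is symmetric, and F_u ⊆ Γ_p(c) whenever u requests p and c ∈ F_u.

**Step 1: Hubs.** Initially all locations are unclaimed. Process the pages in nondecreasing order of L_p. While the unclaimed part of some Γ_p(c) has y-value at least 1/4, make c a *hub* and claim all of Γ_p(c). Let Z_p be the set of all locations claimed by the end of p's turn.

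There are at most 4k hubs, and

x_p(Γ_p(c) ∖ Z_p) < 1/4 for every c.  (5)

In particular, x_p(F_u ∖ Z_p) < 1/4 for each user u of p. Every location of Z_p is within 2L_p of a hub. So any cover inside Z_p can be moved to hubs, where it serves the same users at stretch 3.

**Step 2: Sampling.** Each location draws an independent uniform ξ_c ∈ [0,1]. Place page p at every location of

R_p = {c : ξ_c < λx_p(c)}.

Since x_p ≤ y, this creates at most λk sites and λBk copies in expectation.

The remaining steps treat each page separately, so we drop the subscript p. We call x(S) the *mass* of S, and write μ = x(C). The set R misses any fixed set S with probability at most e^{−λx(S)}.

Call c *bare* if R misses Γ(c). A user u *survives* if all of F_u is bare. Every other user is already served at stretch 3.

**Step 3: Grouping.** The *degree* of c is x(Γ(c)). The *level* of u is the largest integer δ such that the locations of F_u with degree at least δ have mass at least 1/2. Every level is at least 1. We partition the users of each level δ < Δ by the following lemma, which does not look at R.

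**Lemma 7.** *Let w = 64δ³. In time n^{O(δ)}, the users of level δ can be partitioned into at most 16δw³μ groups. Each group Q has x(V(Q)) ≤ w, and has a set A of locations with x(A) ≤ 2δ and x(F_u ∩ A) ≥ 1/2 for all u ∈ Q.*

The proof is in Appendix B.

**Step 4: Repair.** We cover the survivors by locations of Z, and move these covers to hubs.

- The survivors of level at least Δ are covered together by the greedy set cover algorithm.
- Let Q′ ≠ ∅ be the survivors of a group Q. If x(V(Q′)) > 20Δ, we cover Q′ greedily. Otherwise we use the exhaustive search of Lemma 8 below.

Recall that a greedy cover is at most 1 + ln n times the value of any fractional cover [12].

### 4.2 Analysis

We first describe the exhaustive search. A small cover need not lie in Z, so we search twice.

**Lemma 8.** *Let Q′ be a nonempty set of users with ω = x(V(Q′)) ≤ 20Δ. In time n^{O(Δ)} we can find either a cover of Q′ by at most 4ω² locations of Z, or a violated inequality (4).*

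*Proof.* Let τ = ⌊2ω⌋ + 1. Search for a cover of Q′ by fewer than τ arbitrary locations. If there is none, then (4), with C in the role of Z, has left side below 1/2.

Otherwise, for each c in this cover, let Q_c = {u ∈ Q′ : c ∈ F_u}. Search for a cover of Q_c by fewer than τ locations of Z. We have V(Q_c) ⊆ Γ(c) ∩ V(Q′). So if the search fails, (5) shows that inequality (4) for Q_c has left side below 1/2 + 1/4.

If all the searches succeed, the union of their results covers Q′ and has size at most (2ω)². ∎

Next, a group rarely has any survivors.

**Lemma 9.** *For a group Q of level δ, Pr[Q′ ≠ ∅] ≤ 2we^{−δ}.*

*Proof.* The bare locations of V(Q) with degree at least δ have expected mass at most we^{−λδ}. If a user survives, their mass is at least 1/2. Apply Markov's inequality. ∎

The next lemma is the reason that searches of size O(Δ) suffice, although a group can have mass of order Δ³.

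**Lemma 10.** *For a group Q of level δ < Δ, Pr[x(V(Q′)) > 20Δ] ≤ 2e^{−δ}/ln n.*

*Proof.* Let A be the set from Lemma 7. For the analysis only, draw T ⊆ A by including each c with probability min(1, 4x(c)), independently of one another and of R. Write Γ(T′) for the union of Γ(c) over c ∈ T′. Let 𝓔 be the event that some T′ ⊆ T satisfies

x(Γ(T′)) ≥ 10Δ and Γ(T′) ∩ R = ∅.

Conditioning on T and taking a union bound over its subsets gives

Pr[𝓔] ≤ E[2^{|T|}]·e^{−10λΔ} ≤ e^{4x(A) − 10λΔ} ≤ e^{8δ − 10λΔ} ≤ e^{−δ}/ln n.

Now fix an outcome of R with x(V(Q′)) > 20Δ, and let T′ be the bare members of T. Then Γ(T′) misses R. Each c′ ∈ V(Q′) lies in F_u for a survivor u. Since x(F_u ∩ A) ≥ 1/2, the set T meets F_u with probability at least 1 − e^{−2} > 3/4. When it does, c′ ∈ Γ(T′), because all of F_u is bare.

By Markov's inequality, Γ(T′) contains at least half the mass of V(Q′) with probability at least 1/2. In that case 𝓔 holds. Thus Pr[x(V(Q′)) > 20Δ] ≤ 2·Pr[𝓔]. ∎

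We can now count the copies made during repair.

**Lemma 11.** *After Step 3, we can compute in polynomial time an upper bound on the number of copies of the page that Step 4 adds. This bound has expectation O(μ).*

*Proof.* Let G be the set of bare locations of Z with degree at least Δ. By (5), a survivor u of level at least Δ has x(F_u ∩ G) ≥ 1/2 − 1/4. So 4x restricted to G is a fractional cover of these survivors, and greedy uses at most 4(1 + ln n)·x(G) locations. Since E[x(G)] ≤ μe^{−λΔ} ≤ μ/ln n, this bound has expectation at most 8μ.

Now consider a group Q of level δ. If it is searched, it uses at most 4w² locations. If it is covered greedily, it uses at most 2w(1 + ln n) locations, because 2x restricted to V(Q) ∩ Z is a fractional cover. By Lemmas 9 and 10, the bound for Q has expectation at most

8w³e^{−δ} + 8we^{−δ} ≤ 16w³e^{−δ}.

By Lemma 7, the total over all groups is at most μ·Σ_{δ≥1} 256δ(64δ³)⁶e^{−δ}, which is O(μ). ∎

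It remains to combine the rounding with the cutting planes.

**Theorem 4.** *There is an absolute constant g₀ such that, for every g ≥ g₀, we can find a placement of stretch 3 and cost at most g·OPT in expected time n^{O(1+(log log n)/g)}. In particular, ratio O(log log n) is attainable in expected polynomial time.*

*Proof.* Fix a solution of (3). Step 4 uses only hubs as sites. By (1) and Lemma 11, after Step 3 we know a bound on the final cost. Its expectation is at most (2λ + b′)k for an absolute constant b′. Repeat Step 2 until the bound is at most (4λ + 2b′)k, which takes at most two trials in expectation. Then run Step 4. In expected time n^{O(Δ)}, we obtain a placement of at most this cost or a violated inequality (4).

For each k ≤ |U|, run the ellipsoid method on the polytope defined by (3) and all the inequalities (4). At each query point, report a violated constraint of (3) if there is one. Otherwise round the point, and either stop with a placement or report the cut that was found.

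All the inequalities have polynomial encoding length. A run that receives only cuts therefore certifies, after polynomially many queries, that the polytope is empty [6]. This cannot happen for k = OPT. We return the cheapest placement found over all k.

Finally, take λ = ⌊g/8⌋ and g₀ = max(16, 4b′). ∎

## 5 Extensions

### 5.1 User Capacities

Suppose a cache can also serve at most cap_u users, as in Cache-Placement [14]. Run either algorithm without this bound. Then replace each cache that serves r > cap_u users by ⌈r/cap_u⌉ identical caches. This adds at most |U|/cap_u caches, which is a lower bound on the new optimum. The ratios in Theorems 1 and 4 thus grow by at most 1. The lower bounds remain valid, by taking cap_u = |U|.

### 5.2 A Budget on Caches

Suppose instead that the number of caches is given, and we minimize the maximum latency. For a single page this is the k-supplier problem, whose best ratio is 3 [9]. The reduction in Theorem 3 supplies an explicit budget of 2ktN caches. So with many pages, randomized ETH excludes every latency ratio below 5 in polynomial time.

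This remains true if the budget and the cache memory may both be exceeded by constant factors, since a cache of memory βB can be replaced by ⌈β⌉ ordinary caches.

## 6 Open Problems

Our constant g₀ is very large, and we do not know the smallest ratio attainable at stretch 3 in quasi-polynomial time. Our lower bounds concern the worst-served user, and say nothing new about the average-latency objectives of [14]. It would be interesting to know whether a similar construction makes Cache-Placement harder to approximate than ordinary facility location.

## A Proofs for Section 3

### A.1 Lemma 5

A projection game is a bipartite graph with a label set for each side. Each edge vv′ carries a map π from left labels to right labels, and labels ℓ, ℓ′ satisfy the edge if π(ℓ) = ℓ′.

We use the following consequence of the PCP theorem and parallel repetition [16, 5]. For every r ≥ 1, the formula can be converted in time m^{O(r)} into a projection game on a biregular graph with 2^{O(r)} labels. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a 2^{−r} fraction of the edges.

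Take r = ⌈log₂(64γ²)⌉. We make the sides equal in size by cloning each vertex as many times as the other side has vertices, and joining all clones of adjacent vertices. This preserves the value of the game, as one sees by choosing a random clone of each vertex. Let k be the number of vertices of the resulting regular graph.

The elements of X are the pairs (vv′, f), where vv′ is an edge and f maps the right labels to {0,1}. There is one set for each vertex and each of its labels. The element (vv′, f) belongs to the set (v,ℓ) if f(π(ℓ)) = 0, and to the set (v′,ℓ′) if f(ℓ′) = 1. The size of X is m^{O(log γ)}·2^{poly(γ)} = 2^{polylog m}. A labeling that satisfies every edge gives a cover by k sets.

Now let the formula be unsatisfiable, and choose at most 2γk sets. These give each vertex a list of labels. By regularity, the two lists on a random edge have expected total length at most 4γ. So at least half the edges have total length at most 8γ. Call these edges *short*.

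If the lists of a short edge contain a satisfying pair, then picking random labels from the lists satisfies it with probability at least 1/(16γ²). Such edges therefore form at most a 16γ²·2^{−r} ≤ 1/4 fraction of all edges.

Thus at least a quarter of all edges are short and have no satisfying pair. On such an edge, an element is uncovered if f is 1 on the projected left list and 0 on the right list. These are at most 8γ compatible conditions on f. The uncovered fraction of X is at least 2^{−8γ}/4 = ρ. ∎

### A.2 Lemma 6

The textbook reduction turns the formula into a Subset-Sum instance with O(m) numbers and a target M, each of O(m) bits. Split the numbers into t nearly equal parts. The sets of Y are indexed by the pairs (j,v), where v is a subset sum of part j. There are 2^{O(m/t)} such pairs. The formula is satisfiable exactly when some pairs (1,v₁),…,(t,v_t) have Σ v_j = M.

Let β = O(m) bound the bit length of every difference Σ v_j − M. An element of Y is a pair (q,H) such that

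- q is one of the first βh^t + 1 primes,
- H ⊆ {1,…,t} × ℤ_q has at most h members, and
- H contains no pairs (1,r₁),…,(t,r_t) with Σ r_j ≡ M (mod q).

The set (j,v) contains (q,H) if (j, v mod q) ∉ H.

We have log q = O(log² m). The elements can therefore be listed in time 2^{O(h log² m)}. This is 2^{o(m/t)}, since h ≤ m^{1/4} log₂ m and t ≤ log₂ m.

If Σ v_j = M, then no admissible H contains all t pairs (j, v_j mod q). So these t sets cover Y.

If the formula is unsatisfiable, take any family of at most h sets. There are at most h^t ways to select one member from each part. Each selection gives a nonzero difference Σ v_j − M, which has at most β prime divisors. Some available prime q thus divides none of these differences. Let H be the family reduced modulo q. Then (q,H) is an element of Y, and no set of the family contains it. ∎

## B Proofs for Section 4

### B.1 Lemma 7

Call a location *light* if its degree is at most 2δ, and let F′_u be the light part of F_u. For a user of level δ, the locations of F_u with degree at least δ+1 have mass below 1/2. Hence x(F′_u) > 1/2. Also x(F_u) ≤ 2δ, since F_u ⊆ Γ(c) for any c ∈ F′_u.

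We first form clusters of bounded mass. Choose a maximal set of level-δ users, called *leaders*, such that x(F′_v ∩ F′_{v′}) ≤ 1/(16δ) for any two of them. If a location lay in F′_v for 8δ leaders v, inclusion-exclusion would make its degree larger than

8δ/2 − 32δ²/(16δ) = 2δ.

This is impossible for a light location. So Σ_v x(F′_v) ≤ 8δμ, and there are at most 16δμ leaders.

Assign each user u to a leader v with x(F′_u ∩ F′_v) > 1/(16δ). Such a leader exists by maximality. Fix the cluster of users assigned to v, and let W be the union of their sets F_u. Each c′ ∈ W has x(Γ(c′) ∩ F′_v) > 1/(16δ). By the symmetry of Γ,

x(W)/(16δ) ≤ Σ_{c∈F′_v} x(c)·x(Γ(c)) ≤ 4δ².

Thus x(W) ≤ w.

We now split the cluster into at most w³ groups. Let κ = ⌈4 log₂ w⌉. Consider the ordered κ-tuples of locations, with repetition allowed, that lie inside F_u for some user u of the cluster. Give each tuple the product of its masses as its weight. The total weight is at most w^κ.

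Say that c *captures* a tuple if the tuple lies inside Γ(c). A tuple inside F_u is captured by every location of F′_u, and these have mass above 1/2. By averaging over W, for any collection of our tuples some light location captures at least a 1/(2w) fraction of its weight.

Choose w³ light locations c₁, c₂, … in turn, each capturing as much of the remaining weight as possible. This takes time n^{O(κ)} ≤ n^{O(δ)}. Since w ≥ 64, the weight left uncaptured is at most w^κ·e^{−w²/2} ≤ 1/2.

For each user u of the cluster, the tuples inside F_u have weight at least 1. Therefore

Σ_j x(F_u ∩ Γ(c_j))^κ ≥ 1/2.

Since w³·2^{−κ} ≤ 1/w < 1/2, some j has x(F_u ∩ Γ(c_j)) ≥ 1/2. Put u in the group of one such j, and let that group's set be A = Γ(c_j). Its mass is at most 2δ, because c_j is light. ∎
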